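# Optimistic Exploration Reveals the Reward Function in Generic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what an observer learns about an agent's reward function by watching it explore a Markov decision process (MDP) with unknown transitions. For the Optimistic Linear Programming (OLP) algorithm of Tewari and Bartlett, the answer is given by the *critical* state-action pairs in its regret bound. In a generic MDP with a critical pair, one run of length $T$ determines the rewards of all optimal and critical pairs, up to scale and shift, with error $T^{-1/2+o(1)}$. The error falls to $T^{-1+o(1)}$ when some critical pair is nearly optimal. The same rewards are disclosed by every learner that has locally uniform polylogarithmic regret and comes within $o(\sqrt{\log T})$ of the Burnetas–Katehakis bound, even to an observer who does not know the learner's algorithm. This threshold is sharp. We determine the exact cost of hiding one reward function among finitely many with the same exploration rates. It is $\sqrt{\log T}$ times an explicit sum of Gaussian widths.

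## 1 Introduction

An agent in an unfamiliar environment usually knows what it wants before it knows how to get it. In an MDP, this means that the rewards are known and the transition probabilities must be learned. Someone who watches the states and actions can estimate the transitions just as well as the agent can, and lacks only the rewards. Recovering them is the problem of inverse reinforcement learning, which is ill-posed for an agent that already acts optimally [3, 4]. Even the exact suboptimality of every action leaves the rewards undetermined, because of potential-based shaping [5]. Russell [3] asked whether one can instead watch the agent while it learns.

Tewari and Bartlett [1] study an agent of just this kind. In an irreducible MDP their algorithm OLP has regret at most $(C(P)+o(1))\log T$, where $C(P)$ is a sum over certain *critical* suboptimal pairs. The best possible constant is the $C_B(P)$ of Burnetas and Katehakis [2]. Such an agent departs from the optimal policy only $O(\log T)$ times. Counting these departures gives one number per critical pair, and for an agent attaining $C_B(P)$ these numbers do not even show which of two states it prefers (Proposition 2). Does exploration disclose anything more? If it does, how much regret must the agent accept to prevent this?

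We give three answers.

- OLP discloses the rewards of all optimal and critical pairs at a polynomial rate, with no shaping ambiguity (Theorem 3). The information lies in the exact times of its exploratory actions.
- Every learner with regret $C_B(P)\log T+o(\sqrt{\log T})$ that also satisfies a polylogarithmic gap-dependent bound discloses the same rewards. The observer solves $|S|$ linear equations per critical pair (Theorem 7).
- A learner can hide these rewards and keep the constant $C_B(P)$. We find the exact trade-off between the degree of concealment and the coefficient of $\sqrt{\log T}$ (Theorem 9).

The closest earlier work is that of Guo et al. [6], who estimate the gaps of a bandit from the times at which a known algorithm stops playing an arm. We borrow their idea of reading such times. They show that the error is at least of order one over the square root of the number of pulls, which is $(\log T)^{-1/2}$ under logarithmic regret. That barrier is absent here because our observer sees all of the agent's data. Our difficulty, separating immediate reward from future value, does not arise in a bandit. Petriconi et al. [7] treat randomized bandit learners.

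In MDPs, Jacq et al. [8] and Ramponi et al. [9] assume a particular policy update rule and use many trajectories. Amin and Singh [10] and Cao et al. [11] obtain identifiability from several environments or discount factors. Abdel Sadek et al. [12] show that sublinear regret alone need reveal only the preferred actions. To our knowledge, no earlier result removes the shaping ambiguity using one trajectory and a regret guarantee, or determines the regret needed to retain it.

## 2 Preliminaries

Let $S$ be a set of $m$ states, $A$ a finite set of actions, and $Z=S\times A$. The letter $z$ always denotes a pair $(i,a)$. The agent knows the reward function $r:Z\to[0,1]$ but not the transition function $P=(p_z)_{z\in Z}$. We call $P$ *irreducible* if the transition matrix $P^\mu$ of every deterministic policy $\mu$ is irreducible. The initial state is fixed. The regret $R_T^\pi(P)$ is the largest expected reward attainable in $T$ steps minus the expected reward of the policy $\pi$.

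We give each pair $z$ its own i.i.d. sequence of *samples* from $p_z$. The $n$th play of $z$ moves to the $n$th sample. Let $V_n(z)\in\mathbb N^S$ count how often each state occurs among the first $n$ samples. Let $N_t(i)$ and $N_t(z)$ count visits and plays before time $t$, and put $N_t(z,\cdot)=V_{N_t(z)}(z)$.

Write $\mathbf 1$ for the all-ones vector, $\mathrm{sp}(v)=\max v-\min v$, and $L=\log T$. Scalar functions act on vectors entrywise. The positive constant $c$ may change from line to line, and $\tilde O$ hides fixed powers of the logarithm of time. Constants may depend on the instance.

### 2.1 Gain, bias and gaps

Fix a deterministic policy $\mu$ and an irreducible stochastic matrix $Q$, which will be $P^\mu$ or an estimate of it. The gain $\lambda(Q;r)$ and bias $h(Q;r)$ are the unique solution of

$$\lambda+h(k)=r(k,\mu(k))+\langle Q_k,h\rangle\quad(k\in S),\qquad \langle h,\mathbf 1\rangle=0. \tag{1}$$

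They are linear in $r$ and smooth in $Q$. With these values of $\lambda$ and $h$, define

$$d_z(Q;r):=\big(\lambda+h(i)-r(z)\big)\mathbf 1-h. \tag{2}$$

When $\mu$ is optimal and $Q=P^\mu$, we write simply $\lambda,h,d_z$. The *gap* of $z$ is $\phi_z=\langle p_z,d_z\rangle\ge0$. Summing $d_z$ along a trajectory gives the standard decomposition (cf. [2])

$$\Big|R_T^\pi(P)-\sum_z\phi_z\,\mathbb E N_T(z)\Big|\le \mathrm{sp}(h). \tag{3}$$

### 2.2 Critical pairs and profiles

A suboptimal pair is *critical* in the sense of [1] exactly when $\min d_z\le0$. Let $\mathrm{Crit}$ be the set of critical pairs, and let $Z^+$ consist of these and the optimal pairs. We call $(r,P)$ *generic* if the following holds.

**Assumption 1.** *All transition probabilities are positive, the optimal policy $\mu$ is unique, and $\min d_z\neq0$ for every suboptimal $z$.*

Generic instances form an open set of full measure, since for each positive $P$ the excluded rewards lie in finitely many hyperplanes. If $\mathrm{Crit}\ne\emptyset$, then $h\neq0$. If the rewards of a generic instance depend only on the state, then $Z^+=Z$ there and in a neighborhood.

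We measure the distance from $p_z$ to the half-space $\{q:\langle q,d_z\rangle\le0\}$ in two ways. With $q$ ranging over probability vectors, first put

$$u(p,\rho,d):=\min_{\|q-p\|_1\le\rho}\langle q,d\rangle=\max_{\min d\le y\le\max d}\Big\{\langle p,\min(d,y)\rangle-\frac\rho2(y-\min d)\Big\}. \tag{4}$$

The minimum moves mass $\rho/2$ from the largest entries of $d$ to the smallest, and the second expression is the dual linear program. For bounded $d$, the function $u$ is Lipschitz in each argument. Adding a constant to $d$ adds it to $u$. If $\rho\le2\min p$, then $u=\langle p,d\rangle-\rho\,\mathrm{sp}(d)/2$.

As a function of $\rho$, $u$ is convex, nonincreasing, and equal to $\min d$ for $\rho\ge2$. So if $\min d<0$, $\rho<\rho'$ and $u(p,\rho',d)\ge\frac12\min d$, then

$$u(p,\rho,d)-u(p,\rho',d)\ge\tfrac14|\min d|\,(\rho'-\rho). \tag{5}$$

For critical $z$, the function $u(p_z,\cdot,d_z)$ therefore has a single zero, which we call $\sqrt{K_z}$. The constant of [1] is $C(P)=\sum_{z\in\mathrm{Crit}}2\phi_z/K_z$.

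Second, put $I(p,d):=\inf\{\mathrm{KL}(p\|q):\langle q,d\rangle\le0\}$, with $\inf\emptyset=\infty$, and let $I_z=I(p_z,d_z)$. We use the dual form of Honda and Takemura [13]. Jensen's inequality gives

$$I(p,d)\ge\langle p,\log(1+\eta d)\rangle\qquad\text{whenever }\eta\ge0\text{ and }1+\eta d>0. \tag{6}$$

For critical $z$ and $(p,d)=(p_z,d_z)$, the right side is strictly concave in $\eta$ and has an interior maximizer $\eta_z>0$. The first-order condition says that $q_z=p_z/(1+\eta_zd_z)$ is a probability vector with $\langle q_z,d_z\rangle=0$. Hence

$$I_z=\langle p_z,\ell_z\rangle,\qquad\text{where}\quad \ell_z:=\log(1+\eta_zd_z)=\log(p_z/q_z). \tag{7}$$

By the implicit function theorem, $I_z$ is smooth near a generic instance. The constant of [2] is $C_B(P)=\sum_{z\in\mathrm{Crit}}\phi_z/I_z$.

The *profile* of $r$ at $P$ consists of $\mu$ and the exploration rates $1/I_z$ of the suboptimal pairs. These rates vanish outside $\mathrm{Crit}$. The profile carries no information about the direction of the bias.

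**Proposition 2.** *Let $(r,P)$ be generic and let $h'\neq0$ satisfy $\langle h',\mathbf 1\rangle=0$. There is a generic $(r',P)$ with the same profile whose bias is a positive multiple of $h'$.*

The proof is in Section 4.

### 2.3 Safe policies

A regret bound at a single $P$ constrains nothing, since a policy might simply guess $\mu$. Let $\Phi(P')$ be the smallest positive gap of $(r,P')$, capped at $1$. We call $\pi$ *safe* for $r$ if, for each compact set of irreducible transition functions, there is a $c$ such that

$$R_T^\pi(P')\le\big(c\log T/\Phi(P')\big)^c$$

for all $P'$ in the set and all $T\ge2$.

One example comes from [14, Theorem 4]. When run for $n$ steps with confidence parameter $1/(3n)$, UCRL2 has expected regret, measured against $n\lambda$, at most

$$34^2D^2m^2|A|\log(n)/g+1+m|A|\lceil1+\log_2\Theta\rceil\Theta.$$

Here $D$ is the diameter, $g$ is the difference between the two best gains, and $\Theta$ is a time after which every deterministic policy has expected average reward within $g/2$ of its gain.

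Let $T_w$ be the largest expected hitting time under a deterministic policy, which is bounded on compact sets. Then $D\le T_w$, $g\ge\Phi/(1+T_w)$, and we may take $\Theta\le1+2T_w/g$. So the bound is at most $c\log(n)/\Phi^2$, and UCRL2 restarted at doubling times is safe.

## 3 Disclosure of the rewards and the price of preventing it

### 3.1 What OLP discloses

At time $t$, OLP forms the estimates¹ and radii

$$\hat p_t(z)=\frac{N_t(z,\cdot)+\mathbf 1}{N_t(z)+m},\qquad \rho_t(z)=\sqrt{\frac{2\log t}{N_t(z)}}.$$

It computes the optimal bias $\hat h_t$ of the estimated MDP restricted to pairs with $N_t(i,a)\ge\log^2N_t(i)$. It then plays an action maximizing the index

$$r(z)+\max\{\langle q,\hat h_t\rangle:\|q-\hat p_t(z)\|_1\le\rho_t(z)\}.$$

There is one exception. If every optimal action of the restricted MDP at the current state has $N_t(i,a)<\log^2(N_t(i)+1)$, one of those actions is played. Theorem 4 of [1] states that $\limsup R_T(P)/\log T\le C(P)$ for every irreducible $P$.

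Say that $r':Z\to\mathbb R$ *explains* a history if each action in it is one that OLP, given $r'$, could have chosen at that step. This property is invariant under positive affine maps of $r'$. Define

$$\mathrm{Err}_T:=\sup_{r'}\ \inf_{\alpha\ge0,\ \beta}\ \max_{z\in Z^+}|r'(z)-\alpha r(z)-\beta|.$$

The supremum is over all $r'$ that explain the first $T$ steps and are normalized to have minimum $0$ and maximum $1$ on $Z^+$. These $r'$ need not be generic.

**Theorem 3.** *Run OLP on a generic $(r,P)$ with $\mathrm{Crit}\ne\emptyset$, and let $\epsilon>0$.*

*(a) Almost surely, $\mathrm{Err}_T\le T^{-1/2+\epsilon}$ for all large $T$.*

*(b) If $h$ has distinct entries and some critical $z$ has $\phi_z<\mathrm{sp}(h)\min p_z$, then $\mathbb P(\mathrm{Err}_T\le T^{-1+\epsilon})\to1$.*

The restriction to $Z^+$ is natural, because the index of any other pair eventually stays below that of the optimal action. We do not prove that the exponents are optimal.

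*Proof.* Let $\hat P_t$ be the matrix with rows $\hat p_t(k,\mu(k))$. For critical $z$ define

$$\Delta_t(z;r'):=u\big(\hat p_t(z),\rho_t(z),d_z(\hat P_t;r')\big)+\tfrac12\rho_t(i,\mu(i))\,\mathrm{sp}\big(h(\hat P_t;r')\big). \tag{8}$$

Call a time $t$ *typical* if at most $\log^2t$ suboptimal plays have occurred, every critical pair has been played, and $\|\hat P_t-P^\mu\|\le t^{-1/2}\log t$. At large typical times, $\Delta_t$ is uniformly Lipschitz in $r'$. Call $t$ a *near tie* of $z$ for $r'$ if it is typical and $|\Delta_t(z;r')|\le t^{-1}\log^4t$. Put $h'=h(P^\mu;r')$, and let $\gamma(r')$ be the Euclidean distance from $h'$ to the ray $\{\alpha h:\alpha\ge0\}$.

We use Propositions 4–6 below. We may assume $\epsilon<1/2$, and it suffices to prove the bounds with $3\epsilon$ in place of $\epsilon$.

*Reduction to the bias.* Let $r'$ be normalized and explain the first $T$ steps. Choose $\alpha\ge0$ with $\|h'-\alpha h\|=\gamma(r')$. This $\alpha$ is bounded. By (1), there is a $\beta$ such that $r'=\alpha r+\beta+O(\gamma(r'))$ on the optimal pairs. So for each critical $z$ and large typical $\tau$,

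$$\Delta_\tau(z;r')=\alpha\Delta_\tau(z;r)+\alpha r(z)+\beta-r'(z)+O(\gamma(r')).$$

Take the time $\tau=\tau_z(T^{1-\epsilon})$ of Proposition 4. Both values of $\Delta_\tau$ are then $\tilde O(1/\tau)$, which gives

$$\max_{Z^+}|r'-\alpha r-\beta|\le c\gamma(r')+\tilde O(T^{-1+\epsilon}). \tag{9}$$

*Part (a).* Fix a critical $z$ and numbers $1-\epsilon\le a_1<b_1<\dots<a_J<b_J<1$. Consider a fixed $r'$ with $\gamma(r')\ge T^{-1/2+2\epsilon}$. Cover the window $[T^{a_l},T^{b_l}]$ by $O(\log T)$ intervals $[t,2t]$ and apply Proposition 5. Given the history through the previous window, this window contains a common near tie for $r$ and $r'$ with probability at most $T^{-\epsilon/4}$. All $J$ windows contain one with probability at most $T^{-J\epsilon/4}$.

Take a union bound over the grid of mesh $1/T$ in $[0,1]^{Z^+}$, with $J$ so large that the result is summable in $T$. By Borel–Cantelli, for large $T$ no grid point with $\gamma\ge T^{-1/2+2\epsilon}$ has a common near tie with $r$ in every window.

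By Proposition 4, the grid point nearest to any normalized explaining $r'$ does have one in every window. Hence $\gamma(r')\le2T^{-1/2+2\epsilon}$, and (9) applies.

*Part (b).* For the given $z$ we have $\sqrt{K_z}=2\phi_z/\mathrm{sp}(h)<2\min p_z$. By Proposition 4, $\rho_\tau(z)<2\min\hat p_\tau(z)$ for large $\tau$. Let $j^+$ and $j^-$ maximize and minimize $h$. By (a), for large $T$ and $\tau\ge T^{1-\epsilon}$, the same states maximize and minimize $h'$ and $h(\hat P_\tau;r')$. Thus

$$\Delta_\tau(z;r')=\langle\hat p_\tau(z),d_z(\hat P_\tau;r')\rangle-\tfrac12\big(\rho_\tau(z)-\rho_\tau(i,\mu(i))\big)\big(h(\hat P_\tau;r')_{j^+}-h(\hat P_\tau;r')_{j^-}\big).$$

This formula is linear in $r'$, and it also holds for $r$.

Put $\xi=r'-r\,\mathrm{sp}(h')/\mathrm{sp}(h)$ and $w=d_z(P^\mu;\xi)$. The vector $h(P^\mu;\xi)$ has equal entries at $j^+$ and $j^-$. By (1) and (2), $\xi$ is within $c\|w\|$ of a constant on the optimal pairs and $z$. Evaluate the linear formula at $\xi$ and replace $\hat P_\tau$ by $P^\mu$. At the times of Proposition 4 this gives

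$$|\langle N_\tau(z,\cdot)+\mathbf 1,w\rangle|=\tilde O\big(\tau^{-1}+\tau^{-1/2}\|w\|\big).$$

Use the $m$ times $\tau_z(T^{a_l})$, where $1-\epsilon\le a_1<\dots<a_m<1$. Their counts divided by $L$ converge to $2a_l/K_z$. Proposition 6 now gives $\|w\|=\tilde O(T^{-1+\epsilon})$ simultaneously for all normalized explaining $r'$, with probability tending to one. Since $\gamma(r')\le c\|w\|$, (9) finishes the proof. $\square$

**Proposition 4.** *In the setting of Theorem 3, the following holds almost surely for each critical $z$. First, $N_t(z)/\log t\to2/K_z$. Second, for all large $t$ there is a typical time $\tau=\tau_z(t)\in[t,t^{1+o(1)}]$ such that*

$$|\Delta_\tau(z;r')|\le c\,\tau^{-1}\log^3\tau$$

*for every $r'$ that takes values in $[0,1]$ on $Z^+$ and explains the actions through time $\tau$.*

**Proposition 5.** *In the same setting, fix a critical $z$ and $\epsilon>0$. For all large $t$ and all $r'\in[0,1]^{Z^+}$ with $\gamma(r')\ge t^{-1/2+\epsilon}$, the following holds. Given the history up to time $\lfloor t/\log t\rfloor$, the interval $[t,2t]$ contains a common near tie of $z$ for $r$ and $r'$ with probability at most $t^{-\epsilon/2}$.*

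**Proposition 6.** *Suppose $p_z>0$. Let $n_1,\dots,n_m$ be random integers with $n_l/L\to c_l$ in probability, where $0<c_1<\dots<c_m$. Then the matrix with columns $V_{n_l}(z)$ is invertible with probability tending to one, and its inverse has norm $O_{\mathbb P}(L^{-1/2})$. The same holds for the columns $V_{n_l}(z)+\mathbf 1$.*

### 3.2 What every efficient learner discloses

Theorem 3 uses the exact form of OLP. The observer in Algorithm 1 knows neither the agent's algorithm nor $P$.

---

**Algorithm 1** Reading the rewards from a trajectory of length $T$

1. Let $\hat\mu(k)$ be the action played most often in state $k$. Declare any other pair $z$ critical if $N_T(z)\ge L^{3/4}$.
2. For each such $z$, with $T_l=\lceil T^{l/m}\rceil$, solve $\langle N_{T_l}(z,\cdot),\hat\ell_z\rangle=\log T_l$ for $l=1,\dots,m$.
3. Put $\hat d_z=(e^{\hat\ell_z}-\mathbf 1)/\mathrm{sp}(e^{\hat\ell_z})$ and $\hat r(z)=-\hat d_z(i)$.
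4. Using any one such $z$, put $\hat r(k,\hat\mu(k))=\langle\hat p_T(k,\hat\mu(k)),\hat d_z\rangle-\hat d_z(k)$ for all $k\in S$.

If a step is undefined, output zero.

---

**Theorem 7.** *Let $(r,P)$ be generic with $\mathrm{Crit}\neq\emptyset$. Suppose $\pi$ is safe for $r$ and*

$$R_T^\pi(P)\le C_B(P)\log T+o(\sqrt{\log T}).$$

*Then Algorithm 1 identifies $\mu$ and $\mathrm{Crit}$ with probability tending to one. For every $z\in Z^+$,*

$$\hat r(z)\to\frac{r(z)-\lambda}{\mathrm{sp}(h)}\qquad\text{in probability.}$$

*Proof.* For critical $z$ let $\Lambda_T(z)=\langle N_T(z,\cdot),\ell_z\rangle$. Wald's identity gives $\mathbb E\Lambda_T(z)=I_z\mathbb EN_T(z)$. Combine this with (3), the identity $|x|=x+2(-x)_+$, and Proposition 8 below:

$$\sum_{z\in\mathrm{Crit}}\frac{\phi_z}{I_z}\,\mathbb E|\Lambda_T(z)-L|+\sum_{z\notin Z^+}\phi_z\,\mathbb EN_T(z)\le R_T^\pi(P)-C_B(P)L+O(\log L). \tag{10}$$

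The right side is at most $o(\sqrt L)$. In particular $\Lambda_T(z)/L\to1$ in probability. As $\ell_z$ is bounded, this forces $N_T(z)\to\infty$, and the strong law gives $N_T(z)/L\to1/I_z$ in probability. Pairs outside $Z^+$ are played $o_{\mathbb P}(\sqrt L)$ times, and every state is visited linearly often. So step 1 is correct with probability tending to one.

By (10), $\ell_z$ satisfies the equations of step 2 up to errors $o_{\mathbb P}(\sqrt L)$. Proposition 6 with $c_l=l/(mI_z)$ gives $\hat\ell_z\to\ell_z$. By (7), $\hat d_z\to d_z/\mathrm{sp}(h)$. The conclusion follows from two consequences of (1) and (2):

$$r(z)-\lambda=-d_z(i),\qquad r(k,\mu(k))-\lambda=\langle p_{(k,\mu(k))},d_z\rangle-d_z(k). \tag{11}$$

$\square$

**Proposition 8.** *If $(r,P)$ is generic, $\pi$ is safe for $r$ and $z$ is critical, then for some $c$,*

$$\mathbb P\big(\Lambda_T(z)<L-c\log L\big)=O(L^{-2}),\qquad \mathbb E\big(L-\Lambda_T(z)\big)_+=O(\log L).$$

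### 3.3 The price of concealment

The argument after (10) also shows that every safe policy with regret $(C_B(P)+o(1))\log T$ discloses its profile. We now ask what it costs to hide the rest.

Let $\mathcal R$ be a finite set of reward functions. For $r\in\mathcal R$, let $\mathcal R_r$ consist of the members that have the same profile as $r$ at $P$. Write $\ell_z^{r'}$ for the vector (7) of $r'$. Let $G_z$ be a centered Gaussian vector with covariance $\mathrm{diag}(p_z)-p_zp_z^\top$. With $\phi_z$ the gaps of $r$, define

$$W(r):=\sum_{z\in\mathrm{Crit}}\frac{\phi_z}{I_z^{3/2}}\;\mathbb E\max_{r'\in\mathcal R_r}\langle G_z,\ell_z^{r'}\rangle. \tag{12}$$

The vectors $\ell_z^{r'}$ share the mean $I_z$ under $p_z$. So the Gaussian width in (12) vanishes only when they all coincide. By (7) and (11), if $\mathrm{Crit}\ne\emptyset$ then $W(r)>0$ unless all members of $\mathcal R_r$ agree on $Z^+$ up to positive affine maps.

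Given a policy $\pi^{r'}$ for each $r'\in\mathcal R_r$, let $\mathbb P_{r'}$ be the law of its infinite trajectory under $P$. The *overlap* $\omega$ is the total mass of the measure $\min_{r'}\mathbb P_{r'}$. For two laws, this is one minus their total variation distance. An observer who sees the whole trajectory guesses a uniformly chosen $r'$ correctly with probability at most $1-\omega+\omega/|\mathcal R_r|$.

In Algorithm 2, to *collect* a sample of $(i,a)$ using a policy means to follow that policy until state $i$ and then play $a$. All earlier samples are reused, and new ones are collected only when needed. Pairs and rewards are processed in a fixed order that does not depend on $r$.

---

**Algorithm 2** Learning with reward $r$ while hiding in $\mathcal R\ni r$

For epochs $k=k_0,k_0+1,\dots$, where $k_0\ge3$, put $b_k=\lceil\log^4k\rceil$ and do the following.

1. Using a fixed deterministic policy, obtain the first $b_k$ samples of every pair and form the add-one estimate of $P$. Let $\mu_k$ be optimal for $r$ under this estimate. Let $\mathcal R_k$ contain $r$ and every $r'\in\mathcal R$ whose estimated profile has policy $\mu_k$ and finite rates within $1/\log k$ of those of $r$.
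2. Using $\mu_k$, obtain the first $k^4$ samples of each pair of $\mu_k$. Form the add-one estimate $\hat Q$ of $P^{\mu_k}$.
3. For each $z$ outside $\mu_k$ and each $r'\in\mathcal R_k$, read samples $n=1,\dots,k^2$ of $z$, collecting them using $\mu_k$. Stop, and say that the test *passes*, as soon as
$$n\,I\big(V_n(z)/n,\ d_z(\hat Q;r')-\mathbf 1/k\big)\ge k+b_k.$$
4. If all tests pass, follow $\mu_k$ for $\lceil e^k\rceil$ steps. Otherwise run UCRL2 afresh, with reward $r$, for $\lceil e^k\rceil$ steps.

---

**Theorem 9.** *Suppose $(r',P)$ is generic for every $r'\in\mathcal R$, and let $r\in\mathcal R$.*

*(a) If each $\pi^{r'}$, $r'\in\mathcal R_r$, is safe for $r'$, and these policies have overlap $\omega$, then*

$$\liminf_{T\to\infty}\frac{R_T^{\pi^r}(P)-C_B(P)\log T}{\sqrt{\log T}}\ge\omega\,W(r).$$

*(b) Fix $\theta\in[0,1]$. Let $\pi^{r'}$ run Algorithm 2 with the set $\mathcal R$ with probability $\theta$, and with the set $\{r'\}$ otherwise. These policies are safe, their overlap has limit inferior at least $\theta$ as $k_0\to\infty$, and for every $k_0$,*

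$$\limsup_{T\to\infty}\frac{R_T^{\pi^r}(P)-C_B(P)\log T}{\sqrt{\log T}}\le\theta\,W(r).$$

Taking $\theta=0$ gives a policy that meets the regret hypotheses of Theorem 7 at every generic $P$. Taking $h'=-h$ in Proposition 2 and $\theta=1$ shows that $o(\sqrt{\log T})$ in Theorem 7 cannot be weakened to $O(\sqrt{\log T})$. At that cost, two agents who rank the states in opposite orders can be made almost indistinguishable. Rewards outside $Z^+$ do not enter (12), so they can be hidden at no cost of this order.

*Proof.* For critical $z$ define

$$\sigma_z^{r'}(x)=\min\{n:\langle V_n(z),\ell_z^{r'}\rangle\ge x\},\qquad \bar\sigma_z(x)=\max_{r'\in\mathcal R_r}\sigma_z^{r'}(x).$$

Let $w_z=I_z^{-3/2}\,\mathbb E\max_{r'}\langle G_z,\ell_z^{r'}\rangle$, so that $W(r)=\sum_z\phi_zw_z$.

(a) Work under $\pi^r$. Let $f\in[0,1]$ be the density of $\min_{r'}\mathbb P_{r'}$ with respect to $\mathbb P_r$, so that $\mathbb Ef=\omega$. Fix a critical $z$ and put $x=L-c\log L$. Let $B_{r'}$ be the event $\langle N_T(z,\cdot),\ell_z^{r'}\rangle\ge x$, and let $B=\bigcap_{r'}B_{r'}$. Proposition 8, applied to each $r'$, gives

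$$\mathbb E[f\mathbf 1_{B^c}]\le\sum_{r'}\mathbb P_{r'}(B_{r'}^c)=O(L^{-2}).$$

On $B_{r'}$ we have $N_T(z)\ge\sigma_z^{r'}(x)$. Therefore

$$N_T(z)\ge f\,\bar\sigma_z(x)\mathbf 1_B+(1-f)\,\sigma_z^r(x)\mathbf 1_{B_r}.$$

By Cauchy–Schwarz and Proposition 10 below, removing the two indicators changes the expectation by $O(1)$. The same proposition then gives

$$\mathbb EN_T(z)\ge L/I_z+(\omega w_z-o(1))\sqrt L.$$

Now apply (3).

(b) Combine Proposition 11 with Proposition 10 for $f=1$. The run with the set $\mathcal R$ has regret at most $C_B(P)L+(W(r)+o(1))\sqrt L$. The run with $\{r\}$ has regret at most $C_B(P)L+o(\sqrt L)$. Average the two bounds.

For the overlap, give all the policies the same coin and the same samples. The overlap is at least the probability that their trajectories coincide, which is at least $\theta-o(1)$ as $k_0\to\infty$. $\square$

**Proposition 10.** *As $x\to\infty$, we have $\mathbb E\sigma_z^r(x)=x/I_z+O(1)$ and $\mathbb E\bar\sigma_z(x)^2=O(x^2)$. For every fixed random variable $f\in[0,1]$,*

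$$\mathbb E\big[f\,(\bar\sigma_z(x)-\sigma_z^r(x))\big]=(w_z\,\mathbb Ef+o(1))\sqrt x.$$

**Proposition 11.** *Algorithm 2 is safe for $r$. Under the hypothesis of Theorem 9, its regret is at most*

$$\sum_{z\in\mathrm{Crit}}\phi_z\,\mathbb E\bar\sigma_z(L+c\log^4L)+O(\log^4L).$$

*If it is run on the same samples for every $r'\in\mathcal R_r$, the trajectories coincide with probability tending to one as $k_0\to\infty$.*

## 4 Proofs of auxiliary propositions

The proof of Proposition 8 is the change of measure of Lai and Robbins [15], with an alternative that approaches the boundary as $T$ grows, as in the second-order bounds of [16]. Proposition 10 combines standard renewal estimates with Rényi's mixing form of the central limit theorem [17].

*Proof of Proposition 2.* Put $r'(k,\mu(k))=h'(k)-\langle p_{(k,\mu(k))},h'\rangle$, so that $\mu$ has gain $0$ and bias $h'$. For each suboptimal $z$ put $r'(z)=h'(i)-y_z$, which makes its vector (2) equal to $y_z\mathbf 1-h'$.

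As $y$ runs over $(\langle p_z,h'\rangle,\max h')$, the quantity $I(p_z,y\mathbf 1-h')$ varies continuously from $0$ to $\infty$, because $p_z>0$. For critical $z$, choose $y_z$ so that it equals $I_z$. For the other suboptimal $z$, choose $y_z>\max h'$.

All these pairs have positive gaps. So $\mu$ is the unique optimal policy and the profile is unchanged. A positive affine map brings $r'$ into $[0,1]$ without altering the profile. $\square$

*Proof of Proposition 4.* By Theorem 4 of [1] and (3), the expected number of suboptimal plays before time $t$ is $O(\log t)$. Markov's inequality and Borel–Cantelli along $\log t=2^k$ show that this number is almost surely $O(\log^{3/2}t)$.

All transition probabilities exceed some $\kappa>0$. So almost surely, for large $t$, each state has been visited at least $\kappa t/2$ times and at least once in the last $c\log t$ steps. For large $t$ this has three consequences.

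- Every optimal pair has been played in the last $\log^3t$ steps.
- By Hoeffding's inequality, $\|\hat P_t-P^\mu\|\le t^{-1/2}\log t$.
- Whatever reward OLP is given, its restricted MDP consists of $\mu$ alone and its exceptional rule is inactive.

By the last point and (4), the index of $(i,\mu(i))$ minus the index of $z$ equals (8). So if $r'$ explains the action at a large time $t$, then

$$\Delta_t(z;r')\ge0\ \text{ if }(i,\mu(i))\text{ is played},\qquad \Delta_t(z;r')\le0\ \text{ if }z\text{ is played}. \tag{13}$$

If $z$ were played finitely often, then $\rho_t(z)\to\infty$ and $\Delta_t(z;r)\to\min d_z<0$, contradicting (13). Hence $\hat p_t(z)\to p_z$, all large times are typical, and

$$\Delta_t(z;r)=u(p_z,\rho_t(z),d_z)+o(1).$$

By (13), $N_t(z)\le(2/K_z+o(1))\log t$ when $z$ is played, and therefore at all times. Likewise $N_t(z)\ge(2/K_z-o(1))\log t$ when $(i,\mu(i))$ is played, and therefore at all times by the first consequence above. This proves the first claim.

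Let $\tau_0$ be the first play of $(i,\mu(i))$ at or after $t$, and let $\tau$ be the next play of $z$. Since $N_\tau(z)=N_{\tau_0}(z)$, the first claim gives $\tau=t^{1+o(1)}$.

Let $\tau'$ be the last play of $(i,\mu(i))$ before $\tau$. Then $\tau-\tau'\le\log^3\tau$, and $z$ is not played in $[\tau',\tau)$. At each step of this interval $\hat p(z)$ is unchanged, while the radii and $\hat P$ change by $O(1/\tau)$. So (8) changes by $O(\tau^{-1}\log^3\tau)$ in total, uniformly in $r'$. By (13), $\Delta_{\tau'}(z;r')\ge0\ge\Delta_\tau(z;r')$, and the second claim follows. $\square$

*Proof of Proposition 5.* We show that $\hat P_\tau$ is spread out, and that a common near tie confines it to a thin set. Let $e=m(m-1)$ be the dimension of the space of stochastic matrices. Partition that space into cubes of side $1/t$.

*Step 1: the probability of a cube.* Fix $\tau\in[t,2t]$ and suppose it is typical. Put $n_{kj}=N_\tau((k,\mu(k)),j)$ and $n_k=\sum_jn_{kj}$. Then $n_{kj}=n_k(\hat P_\tau)_{kj}+O(1)$. The numbers of entries to and exits from a state differ by at most one, so

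$$\sum_kn_k(\hat P_\tau)_{kj}=n_j+O(\log^2t),\qquad \sum_kn_k=\tau+O(\log^2t).$$

This linear system for $(n_k)$ is uniformly well conditioned near $P^\mu$. Writing $\nu(Q)$ for the stationary distribution of $Q$, we get

$$n_k=\tau\,\nu_k(\hat P_\tau)+O(\log^2t). \tag{14}$$

Thus only $\tilde O(1)$ integer matrices $(n_{kj})$ are compatible with $\tau$ and a given cube.

Condition on the history up to time $\lfloor t/\log t\rfloor$. For a given matrix to occur, each optimal pair must produce prescribed counts in a prescribed number of fresh samples, and by (14) this number is at least $t/c$. These $m$ events are independent. By Stirling's formula, each has probability at most $ct^{-(m-1)/2}$. Hence

$$\mathbb P\big(\tau\text{ is typical and }\hat P_\tau\text{ lies in the cube}\ \big|\ \text{history}\big)=\tilde O(t^{-e/2}). \tag{15}$$

*Step 2: a deterministic description of near ties.* At typical times in $[t,2t]$, the vector $N_\tau(z,\cdot)$ has only $\tilde O(1)$ possible values. We take a union bound over them. So fix one, with total $n$ and estimate $p$. For $\tilde r\in\{r,r'\}$ put

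$$F(\tau,Q;\tilde r)=u\Big(p,\sqrt{\tfrac{2\log\tau}{n}},\,d_z(Q;\tilde r)\Big)+\mathrm{sp}\big(h(P^\mu;\tilde r)\big)\sqrt{\frac{\log\tau}{2\tau\,\nu_i(P^\mu)}}.$$

By (14), $\Delta_\tau(z;\tilde r)=F(\tau,\hat P_\tau;\tilde r)+\tilde O(1/t)$. The function $F$ is Lipschitz in $Q$ near $P^\mu$. It is nonincreasing in $\tau$, with slope $O(1/t)$.

For a suitable $\delta=\tilde O(1/t)$, a common near tie at $\tau$ therefore implies that the whole cube containing $\hat P_\tau$ lies in

$$B_\tau=\big\{Q:\ \|Q-P^\mu\|\le2t^{-1/2}\log t,\ \ |F(\tau,Q;r)|\le\delta,\ \ |F(\tau,Q;r')|\le\delta\big\}.$$

By (15), the probability we seek is at most $\tilde O(t^{e/2})\sum_\tau\mathrm{vol}(B_\tau)$.

*Step 3: the sets $B_\tau$ are thin.* Write $\gamma=\gamma(r')$. Let $v_0$ be the unit vector pointing to $h'$ from its projection on the ray through $h$. Then $v_0\perp\mathbf 1$, $\langle v_0,h\rangle\le0$ and $\langle v_0,h'\rangle=\gamma$. Put $v=v_0-c_1\gamma h$ for a small constant $c_1>0$, so that $1\le\|v\|\le c$. Since $\gamma$ is much larger than $t^{-1/2}\log t$, every $Q$ in the ball above satisfies

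$$\langle v,h(Q;r)\rangle\le0,\qquad \langle v,h(Q;r')\rangle\ge\gamma/4.$$

Let $Q^x$ be obtained by adding $xv$ to every row of $Q$. By (1), this leaves the bias unchanged and adds $x\langle v,h(Q;\tilde r)\rangle$ to the gain. Therefore

$$F(\tau,Q^x;\tilde r)=F(\tau,Q;\tilde r)+x\langle v,h(Q;\tilde r)\rangle. \tag{16}$$

Suppose $Q\in B_{\tau_1}$ and $Q^x\in B_{\tau_2}$, with $x\ge0$. Then $F(\tau_1,Q;r)\le\delta$, and (16) gives $F(\tau_2,Q;r)\ge-\delta$. If $\tau_2>\tau_1$, then (5) and $n\le\log^2(2t)$ yield

$$2\delta\ge F(\tau_1,Q;r)-F(\tau_2,Q;r)\ge\frac{\tau_2-\tau_1}{ct\log^2t}.$$

So in all cases $\tau_2\le\tau_1+\tilde O(1)$. Applying (16) to $r'$ now gives

$$\delta\ge F(\tau_2,Q;r')+x\gamma/4\ge-\delta-\tilde O(1/t)+x\gamma/4.$$

Thus $x=\tilde O(1/(t\gamma))$.

The case $x=0$ shows that each $Q$ lies in $\tilde O(1)$ of the sets $B_\tau$. The general case shows that their union meets each line $\{Q^x:x\in\mathbb R\}$ in a set of diameter $\tilde O(1/(t\gamma))$. By Fubini's theorem,

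$$\sum_\tau\mathrm{vol}(B_\tau)=\tilde O\big(t^{-(e-1)/2}/(t\gamma)\big).$$

The probability is therefore $\tilde O(t^{-1/2}/\gamma)$, which is at most $t^{-\epsilon/2}$ for large $t$. $\square$

*Proof of Proposition 6.* Write $V_n(z)=np_z+\zeta_n$, where $\zeta_n\perp\mathbf 1$. By Kolmogorov's maximal inequality, $\zeta_{n_l}-\zeta_{\lfloor c_lL\rfloor}=o_{\mathbb P}(\sqrt L)$.

Let $H$ be the linear map that divides $p_z$ by $L$ and divides vectors in $\mathbf 1^\perp$ by $\sqrt L$. By the central limit theorem, the vectors $HV_{n_l}(z)$ converge jointly in law to $c_lp_z+Y(c_l)$. Here $Y$ is a Brownian motion in $\mathbf 1^\perp$, which is nondegenerate because $p_z>0$.

The successive differences of these limits are independent. With $c_0=0$, the $l$th has a density on the hyperplane $\{y:\langle y,\mathbf 1\rangle=c_l-c_{l-1}\}$, which misses the origin. So the limits are almost surely linearly independent.

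If $V$ is the matrix in the statement, it follows that $\|(HV)^{-1}\|=O_{\mathbb P}(1)$. Then $V^{-1}=(HV)^{-1}H$ has norm $O_{\mathbb P}(L^{-1/2})$. Adding $\mathbf 1$ to the columns does not affect the limit, since $H\mathbf 1\to0$. $\square$

*Proof of Proposition 8.* By safety at $P$, (3) and Markov's inequality, there is a $b>0$ with $\mathbb P(N_T(z)>L^b)=O(L^{-2})$. Choose a state $j$ with $d_z(j)<0$. Let $P_\varepsilon$ be $P$ with $p_z$ replaced by $(1-\varepsilon)q_z+\varepsilon\delta_j$, where $\delta_j$ is the point mass at $j$. The family $\{P_\varepsilon:0\le\varepsilon\le1/2\}$ is compact and positive.

Let $\mu'$ be $\mu$ with action $a$ at state $i$. We claim that for small $\varepsilon>0$, the policy $\mu'$ is uniquely optimal under $P_\varepsilon$ and $\Phi(P_\varepsilon)\ge\varepsilon/c$. To see this, compute gaps using the gain and bias of $\mu'$. At $\varepsilon=0$ these equal $\lambda$ and $h$. By continuity, pairs used by neither $\mu$ nor $\mu'$ keep gaps bounded away from zero.

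Let $\phi'$ be the gap of $(i,\mu(i))$, and let $\nu,\nu'$ be the stationary distributions of $\mu,\mu'$ under $P_\varepsilon$. Averaging (2) over each of them expresses the gain of $\mu'$ minus that of $\mu$ in two ways:

$$\nu(i)\,\phi'=\nu'(i)\,\varepsilon\,|d_z(j)|.$$

So $\phi'\ge\varepsilon/c$, which proves the claim.

Take $\varepsilon=L^{-b}$, let $\kappa$ be the smallest entry of $P$, and define

$$E=\{N_T(z)\le L^b,\ \ N_T(i)\ge\kappa T/2,\ \ \Lambda_T(z)<L-y\}.$$

On $E$, for large $T$, the gaps incurred under $P_\varepsilon$ sum to at least $\varepsilon T/c$. By safety, (3) and Markov's inequality, $E$ has probability at most $L^{c_2}/T$ under $P_\varepsilon$, where $c_2$ does not depend on $y$.

On $E$, the likelihood ratio of $P$ to $P_\varepsilon$ is at most $\exp(\Lambda_T(z)+2\varepsilon N_T(z))\le Te^{2-y}$. With $y=(c_2+2)\log L$, we obtain $\mathbb P(E)=O(L^{-2})$. Also $\mathbb P(N_T(i)<\kappa T/2)\le ce^{-T/c}$ by Azuma's inequality. This proves the first assertion.

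For the second, $\exp(-\langle V_n(z),\ell_z\rangle)$ is a martingale with mean one. By Ville's inequality, $M=\sup_{n\ge0}(-\langle V_n(z),\ell_z\rangle)$ satisfies $\mathbb P(M>x)\le e^{-x}$. Now

$$(L-\Lambda_T(z))_+\le y+(L+M)\,\mathbf 1\{\Lambda_T(z)<L-y\},$$

and the last term has expectation $O(1)$. $\square$

*Proof of Proposition 10.* Keep the notation $\zeta_n=V_n(z)-np_z$. Fix $r'$, write $\sigma=\sigma_z^{r'}(x)$, and put $n=\lfloor x/I_z\rfloor$. The martingale $M_k=\langle\zeta_k,\ell_z^{r'}\rangle$ has bounded i.i.d. increments, and $I_z\sigma+M_\sigma=x+O(1)$.

Wald's identities give $\mathbb E\sigma=x/I_z+O(1)$ and $\mathbb EM_\sigma^2=O(x)$. Hence $\mathbb E(\sigma-n)^2=O(x)$, which proves the first two assertions. Optional stopping gives $\mathbb E(M_\sigma-M_n)^2\le c\,\mathbb E|\sigma-n|=O(\sqrt x)$. So, up to an error tending to zero in mean square,

$$\frac{\bar\sigma_z(x)-\sigma_z^r(x)}{\sqrt x}=g\Big(\frac{\zeta_n}{\sqrt n}\Big),\qquad g(y):=I_z^{-3/2}\max_{r'}\langle y,\ell_z^r-\ell_z^{r'}\rangle.$$

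The function $g$ is Lipschitz, the variables $g(\zeta_n/\sqrt n)$ have bounded second moments, and $\mathbb Eg(G_z)=w_z$ by symmetry of $G_z$.

Suppose $f$ depends only on the first $k$ samples of $z$. Replacing $\zeta_n$ by $\zeta_n-\zeta_k$, which is independent of $f$, and using the central limit theorem gives $\mathbb E[f\,g(\zeta_n/\sqrt n)]\to w_z\mathbb Ef$. For general $f$, first condition on all the samples of $z$. The resulting conditional expectation is a mean-square limit of functions of finitely many samples, so the same limit holds. $\square$

*Proof of Proposition 11.* By (3), it suffices to bound the expected sum of the gaps incurred, which we call the *cost*. No epoch after $k_T=\max(k_0,\lfloor L\rfloor+1)$ starts before time $T$.

*Safety.* Let the true transition function range over a compact irreducible set, and take all constants uniform over that set. Each collection has a duration with geometric tails. Steps 1–3 of epoch $k$ make $O(k^4)$ collections, so their total duration has second moment $O(k^8)$. By Section 2.3, a run of UCRL2 in epoch $k$ costs at most $ck/\Phi^2$, conditionally on the past.

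It remains to bound the probability that step 4 follows a suboptimal policy $\mu'$. Since $\mu'$ violates the optimality equations, some pair $z$ outside $\mu'$ has $\langle p_z,d_z(P^{\mu'};r)\rangle<0$. By Hoeffding's inequality, step 2 estimates this vector to within $1/k$ in each entry, except with probability $ce^{-k^2/c}$. When the estimate is that accurate, $p_z$ is feasible in the infimum defining the test. Passing then requires

$$n\,\mathrm{KL}(V_n(z)/n\,\|\,p_z)\ge k+b_k\qquad\text{for some }n\le k^2.$$

By the method of types, this has probability at most $k^2(k^2+1)^me^{-k-b_k}$. Multiply both probabilities by $\lceil e^k\rceil$ and sum over $\mu'$ and $k$. Following suboptimal policies in step 4 thus costs $O(1)$ in total. Altogether $R_T\le ck_T^5+ck_T^2/\Phi^2$, so the algorithm is safe.

*Regret at $P$.* Call epoch $k$ *good* if the following hold for all $r'\in\mathcal R_r$:

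1. $\mu_k=\mu$ and $\mathcal R_k=\mathcal R_r$;
2. $\|d_z(\hat Q;r')-d_z(P^\mu;r')\|_\infty\le1/k$ for all $z$;
3. $\sigma_z^{r'}(k+2b_k)\le2k/I_z$ for all critical $z$.

Near $P$, each member of $\mathcal R$ has a constant optimal policy and Lipschitz rates $1/I_z$. So for large $k$, condition 1 holds whenever the estimate in step 1 is within $1/(c\log k)$ of $P$. Applying Hoeffding's inequality to each condition shows that epoch $k$ fails to be good with probability at most $\psi_k=c\exp(-\log^2k/c)$.

Consider a good epoch with $k$ large. A pair outside $Z^+$ passes at $n=1$, because its infimum is over the empty set. For a critical pair, apply (6) with the multiplier $\eta_z$ of $r'$. The test statistic is then at least $\langle V_n(z),\ell_z^{r'}\rangle-cn/k$. By condition 3, the test passes no later than $n=\sigma_z^{r'}(k+2b_k)$.

Hence, over steps 2–4 of all such epochs up to $k_T$, the only suboptimal plays are at most $\bar\sigma_z(k_T+2b_{k_T})$ plays of each critical $z$. The other costs are as follows.

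- The finitely many epochs with small $k$ cost $O(1)$.
- Step 1 makes at most $|Z|b_{k_T}$ collections in all, at cost $O(\log^4L)$.
- By Cauchy–Schwarz, steps 2–3 of epochs that are not good cost at most $\sum_kck^4\sqrt{\psi_k}=O(1)$.
- The remaining runs of UCRL2 cost at most $\sum_kck\psi_k=O(1)$.
- Following a suboptimal policy in step 4 costs $O(1)$, as shown above.

This proves the regret bound.

*Coupling.* In a good epoch with $k$ large, the algorithm uses its own reward only through $\mu_k$ and $\mathcal R_k$. These are the same for all members of $\mathcal R_r$. So for large $k_0$, the runs produce the same trajectory except with probability at most $|\mathcal R|\sum_{k\ge k_0}\psi_k$, which tends to zero. $\square$

## Footnotes

¹ The denominator is printed in [1] with the number of actions in place of $m$. We use $m$, which is needed for the estimate to be a probability vector.
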